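# How an Unstructured Pool of Neurons Self-Assembles the Gradient, and How Large It Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proofs that a neural circuit computes gradients usually start from a feedback pathway built as a copy of the network it trains. We replace that pathway by one pool of $m$ gain-modulated neurons, with random wiring, no layers, and learning and decay rates drawn at random for each synapse. Each pool neuron listens to about $k$ of the $N$ neurons of a deep nonlinear network. We prove that, under a plain correlational rule, one number decides the outcome: the skewness of the cross-stream weights times the mean plasticity gain. If it is positive, every layer receives its backpropagation gradient. If it is zero, no credit reaches the hidden layers. If it is negative, alternate layers climb the loss. At fixed depth the error is of order $\sqrt{Nk/m}$, up to logarithms. A matching lower bound holds for every circuit with the same noisy gates, whether acyclic of any depth or recurrent for a bounded number of steps. A pool of polynomial size stays accurate however long training lasts. With one more local term the gradient becomes exact, and perfect pathway alignment has a sharp threshold at $N(N+1)/2$ pool synapses per neuron.

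**Significance**

Assigning credit in a nonlinear network requires each neuron's error to be multiplied by that same neuron's sensitivity. This appears to demand wiring that keeps track of individual cells. We show that a statistical property can replace such wiring. Skewed synaptic strengths make a random population perform the right multiplication, and sparse excitatory connections are always skewed. We also determine the price: the feedback population must outnumber the forward one in proportion to the number of cells that each of its neurons mixes.

**Keywords:** Self-assembly | Credit assignment | Random connectivity | Synaptic plasticity | Lower bounds

## 1 Introduction

Development specifies the statistics of a neural circuit far more easily than its individual connections. An account of gradient learning in the brain should therefore say which statistics are enough, and what is lost when nothing more is specified.

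Liao et al. [1] call the emergence of learning machinery from local interactions *Self-Assembling Learning*. In their Self-Assembling Motif (SAM), a forward (upstream) network and a feedback (downstream) network are joined by random connections, with no pairing of neurons. They prove that SAM follows a preconditioned gradient if a pathway alignment error $E_p^\ell$ is small. They do not prove that it becomes small. Their model also gives the feedback stream the same layers as the forward stream, and the theorem requires matched plasticity rates.

The missing step faces a real obstacle. In their notation, and with the linear feedback stream that they use, two inputs satisfy
$$E_p^\ell(x)-E_p^\ell(x')=V^\ell\big(D_u^\ell(x)-D_u^\ell(x')\big)(W^\ell)^T .$$
So the error cannot vanish for both inputs if they gate a neuron with nonzero outgoing weights differently. The feedback stream has to be told the slopes of the forward neurons. But a randomly wired feedback neuron receives only a mixture of slopes and a mixture of errors, and most terms in their product combine the slope of one cell with the error of another.

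Huh's commentary [2] lists two related open problems. Can self-assembled feedback preserve neuron-specific nonlinear information without fixed wiring, and at what cost in precision? What controls the residual error as depth grows?

We answer both for a feedback circuit with even less anatomical structure than SAM: a single random recurrent pool. The results are:

- **A criterion.** The pool assembles the gradient in all layers exactly when one statistic of its synapses is positive (Theorem 1).
- **An optimal size.** Accuracy $\varepsilon$ costs about $Nk/\varepsilon^2$ neurons, and deliberate design cannot lower this cost (Theorem 2).
- **Permanence.** One pool, whose size does not depend on the duration of training, follows the network as it learns (Theorem 3).
- **Exactness.** A two-term rule drives the pathway alignment error to zero, above a sharp connectivity threshold (Theorem 4).

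None of these results assumes any alignment. They concern the pool defined below, whose rules differ from those of SAM.

## 2 Related Work

### 2.1 Models with a prescribed correspondence

Feedback alignment [3], the Kolen–Pollack rule [4] and weight mirrors [5] avoid copying weights, but give each forward neuron its own error unit. Akrout et al. point this out and suggest that less might suffice [5, App. C]. Kolen–Pollack also needs reciprocal synapses to receive identical updates [6]. Dendritic models [7, 8] carry errors in the forward neurons themselves, and a recent model obeying Dale's law uses paired top-down channels [10].

We borrow two ideas from this literature. Learning feedback weights from spontaneous fluctuations is the weight mirror of [5]. Our second rule adapts the noise-based Jacobian matching of Ernoult et al. [9], and has the reversed timing proposed for top-down synapses in [11].

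### 2.2 Models without a prescribed correspondence

The closest works are [1] and its companion [12]. The latter argues that almost any heterosynaptic circuit performs gradient learning, conditionally on a stability property and a consistency property. Lindsey and Litwin-Kumar [13] show that suitably chosen weights let local plasticity emulate general learning algorithms. In our theorems the feedback weights are produced by the plasticity rule.

Multiplication in population codes is classical [14]. Hänni et al. [15] show that random neurons can represent many products at once, and Adler and Shavit [16] prove description-length lower bounds for such computation. That independent coordinates have diagonal cumulant tensors is the basis of independent component analysis [17]. To our knowledge, this fact has not been used for credit assignment, and the trade-off between mixing, size and gradient accuracy has not been determined.

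## 3 Results

### 3.1 A feedback circuit specified only by its statistics

***Notation.*** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1_i$ for the $i$th coordinate vector.

The upstream network has $N$ neurons in layers $0,\dots,L$, with $a^0=x$, $h^{\ell+1}=W^\ell a^\ell$ and $a^\ell=\sigma(h^\ell)$, where $|\sigma'|\le1$. The loss $F$ depends on $h^L$. Let $W$ be the $N\times N$ matrix with block $W^\ell$ in position $(\ell+1,\ell)$. Let $s\in[-1,1]^N$ list the slopes $\sigma'(h_i)$, with $s_i=1$ on the input and output layers, and put $D=\operatorname{diag}(s)$. The error $e\in\mathbb R^N$ equals $-\nabla_{h^L}F$ on the output layer and zero elsewhere. Backpropagation computes
$$\delta=\sum_{r=0}^{L}(W^TD)^re,\qquad \Delta_{\rm sgd}W^\ell=-\nabla_{W^\ell}F=D^{\ell+1}\delta^{\ell+1}(a^\ell)^T.\tag{1}$$

**Cross-stream connections.** The pool has $m$ neurons. The fixed strengths $J_{ji}\in[0,1]$ from upstream neuron $i$ to pool neuron $j$ are independent copies of a variable $J_0$. Zero means no synapse. Global inhibition subtracts the mean input to the pool, so the effective matrix $V$ is $J$ with its column means removed. Its rows are $v_j^T$. Define
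$$p=\mathbb E|J_0-\mathbb EJ_0|,\qquad k=pN,\qquad \kappa=\mathbb E(J_0-\mathbb EJ_0)^3/p .\tag{2}$$
We call $k$ the **fan-in** and $\kappa$ the **skewness**, and assume $k\ge1$. For unit synapses present with probability $\pi$, we have $k=2\pi(1-\pi)N$ and $\kappa=\frac12-\pi$.

**Plastic connections.** Pool neuron $j$ contacts each other neuron $b$, upstream or in the pool, with weight $B_{bj}$. The upstream rows of $B$ form $\bar V$. The pool rows form $\bar W$, which has zero diagonal. Initial weights are arbitrary numbers in $[-1,1]$.

Each contact has a gain $\theta_{bj}\in[-w,w]$ and a decay rate $\gamma_{bj}\in[\gamma_-,\gamma_+]$, where $w\ge1$ and $\gamma_->0$. The pairs $(\theta_{bj},\gamma_{bj})$ are i.i.d., independent of $J$, and otherwise arbitrary. Gain zero models an absent synapse, and negative gain an anti-Hebbian one. Put
$$\bar\theta=\mathbb E\theta_{bj},\qquad\lambda=\bar\theta\kappa .$$

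**Activity.** On a trial, upstream neurons send their slopes through $V$, which sets the gates of the pool:
$$G=\operatorname{diag}\big(Vs+\nu\sqrt k\,z\big),\qquad z\sim\mathcal N(0,I_m),\quad 0\le\nu\le1 .$$
For ReLU the slope just reports whether a neuron is active. The noise has the size expected from $k$ unreliable inputs, and is redrawn on each trial. The output neurons broadcast $e$, and the pool runs from $\bar h_0=Ve$:
$$\bar h_{t+1}=\bar WG\bar h_t+Ve,\qquad \hat\delta_{t+1}=\bar VG\bar h_t+e .\tag{3}$$
At any time $t\ge L$, the forward weights follow the heterosynaptic rule of [1]:
$$\Delta W^\ell=\eta_W D^{\ell+1}\hat\delta_t^{\ell+1}(a^\ell)^T-\gamma_WW^\ell .\tag{4}$$

**Plasticity of the pool.** In a *spontaneous event* the upstream neurons fluctuate by fresh independent random signs $\xi\in\{\pm1\}^N$. One synaptic delay later they give the linear response $W\xi$. The pool follows its cross-stream input.

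Set $u_b=\mathbf 1_b$ for an upstream neuron and $u_b=v_b$ for a pool neuron. Then neuron $b$ first registers $u_b\cdot\xi$, and pool neuron $j$ afterwards fires $v_j\cdot W\xi$. Every contact multiplies these two signals:
$$\Delta B_{bj}=\gamma_{bj}\Big[\frac{\theta_{bj}}{mp}\,(u_b\cdot\xi)(v_j\cdot W\xi)-B_{bj}\Big].\tag{5}$$

**Table 1. What each gradient guarantee requires.**

| | Paired neurons | Layered feedback | Matched rates | Alignment hypothesis | Slopes sent to feedback | Spontaneous phase |
|---|---|---|---|---|---|---|
| Kolen–Pollack | yes | yes | yes | no | yes | no |
| SAM | no | yes | yes | yes | no | no |
| Pool | no | no | no | no | yes | yes |

### 3.2 Skewness decides whether the gradient self-assembles

The mechanism is one identity. If $v$ has independent entries distributed as $J_0-\mathbb EJ_0$, then $\mathbb E v_av_bv_c=0$ unless $a=b=c$. Hence
$$\mathbb E\big[(v\cdot s)\,vv^T\big]=\kappa p\,\operatorname{diag}(s).\tag{6}$$
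The mismatched products cancel across the population, and the matched ones survive in proportion to the skewness. The following theorem shows that this cancellation persists when signals circulate repeatedly through the same disordered synapses.

**Theorem 1.** *There is a constant $C$, depending only on $w$, with the following property. Fix $s\in[-1,1]^N$ and an $N\times N$ matrix $W$ with*
$$\|W\|\le w,\qquad \max_{i,l}|W_{il}|\le w\sqrt{k/N},\qquad \sum_{r\ge0}\|(\lambda W^TD)^r\|\le\Gamma .$$
*Let $\varepsilon,\beta\in(0,\frac12)$, $\varepsilon_0=\varepsilon/(C\Gamma^2)$ and $\Lambda=\log(mn/\beta)$. Suppose*
$$m\ge\frac{\Lambda^6Nk}{\varepsilon_0^2},\qquad \gamma_+\le\frac{\varepsilon_0^2}{N\Lambda},\qquad n\ge\frac{5\log m}{\gamma_-}.$$
*Then after $n$ spontaneous events, with probability at least $1-\beta$,*
$$\Big|\hat\delta_t-\sum_{r=0}^t(\lambda W^TD)^re\Big|\le\varepsilon|e|\qquad\text{for all }t\ge1\text{ and }e\in\mathbb R^N.\tag{7}$$
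*For a layered network, rule (4) therefore reads*
$$\Delta W^\ell=\eta_W\lambda^{L-\ell-1}\Delta_{\rm sgd}W^\ell-\gamma_WW^\ell+R^\ell,\qquad\|R^\ell\|\le\eta_W\,\varepsilon\,|e|\,|a^\ell| .\tag{8}$$

**Remark 1.** For $L\ge2$, equation (8) gives three regimes as the pool grows.

- If $\lambda>0$, every layer performs gradient descent with a positive scalar learning rate. The value of $\lambda$ need not be tuned.
- If $\lambda=0$, only the readout receives a learning signal. This covers every law of $J_0$ that is symmetric about its mean.
- If $\lambda<0$, alternate layers perform gradient ascent.

**Remark 2.** If connections are present with probability $0<\pi<\frac12$, then $\kappa>0$ *whatever the distribution of their positive strengths*. Indeed, let $\mu_i=\mathbb EJ_0^i$. Cauchy–Schwarz gives $\mu_2^2\le\mu_1\mu_3$ and $\mu_1^2\le\pi\mu_2$, so
$$\kappa p=\mu_3-3\mu_1\mu_2+2\mu_1^3\ \ge\ (\mu_2-\mu_1^2)(\mu_2-2\mu_1^2)/\mu_1>0 .$$
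Sparse excitatory input and plasticity that is Hebbian on average thus suffice.

**When does the theorem apply?** For fixed $p$, the entrywise condition on $W$ is met by enlarging $w$. It also holds for dense weights of size $O(N^{-1/2})$. If $\gamma_-$ and $\gamma_+$ are comparable to the largest allowed value, assembly takes about $N/\varepsilon_0^2$ events, up to logarithms.

Given $N$ and $w$, depth enters only through $\Gamma$. One may take $\Gamma=L+1$ when $|\lambda|\|W\|\le1$, so routing errors do not compound exponentially. The error is measured against $|e|$, however, and a layer with a very small gradient needs a correspondingly small $\varepsilon$. For $\lambda=1$, (7) also covers skip connections and stable recurrent networks at a fixed point.

### 3.3 No designed circuit can be much smaller

We now let a designer choose every weight. The task is the basic step of backpropagation: multiplying a vector by $\operatorname{diag}(s)$ for a layer of $d$ neurons.

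A **gated circuit** has gates $g_j=c_j+v_j\cdot s+\nu_jz_j$ for $j\le m$, with $\nu_j>0$ and independent standard Gaussians $z_j$. With $G=\operatorname{diag}(g)$, after $T$ steps it applies the $d\times d$ matrix
$$\Phi=U_0+\sum_{r=0}^{T-1}U_1G(U_2G)^rU_3 .$$
The $c_j$, $v_j$ and $U_0,\dots,U_3$ are arbitrary, but do not depend on $s$ or $z$.

**Theorem 2.** *Let $s$ be uniform on $[0,1]^d$, and let $\chi=\sum_j\|v_j\|_\infty^2/\nu_j^2$. Every gated circuit satisfies*
$$\frac1d\,\mathbb E\|\Phi-\operatorname{diag}(s)\|_F^2\ \ge\ \Big(12+\frac{9T^2\chi}{4d}\Big)^{-1}.\tag{9}$$
*If $U_2$ is supported on an acyclic graph and the circuit runs to completion ($T\ge m$), then (9) holds with $T$ replaced by $1$.*

The gates of the pool have $\chi\le m/(\nu^2k)$. Mean-square error $\varepsilon^2\le\frac1{24}$ therefore requires
$$m\ \ge\ \frac{2\nu^2}{9T^2}\cdot\frac{dk}{\varepsilon^2}.\tag{10}$$

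This matches Theorem 1. Take $L=2$, three layers of width $d$, and orthogonal $W^0,W^1$ with entries $O(d^{-1/2})$. Given its weights, the pool is a gated circuit with $T=2$. The input-layer block of $\lambda^{-2}\hat\delta_2$ approximates $(W^0)^TD^1(W^1)^Te$, and the orthogonal factors can be absorbed into the $U_i$. Take $\beta$ to be a large negative power of $m$. The failure event is then negligible in mean square, since the fourth moment of $\|\Phi\|$ is polynomial in $m$.

So for fixed $w$, $\nu>0$ and $\lambda>0$, **the best possible squared error is $Nk/m$ up to logarithmic factors, and the random pool attains it.** Noise is essential to the lower bound. Without it, polynomial interpolation multiplies two $d$-vectors exactly with $2d-1$ products.

### 3.4 One pool serves for the whole of learning

Theorem 1 treats a network state that is independent of the pool. During training the weights come to depend on the pool, and might drift toward states where it is inaccurate. A larger pool has no such states.

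**Theorem 3.** *Let $\varepsilon,\beta\in(0,\frac12)$, $\Gamma\ge1$, $\varepsilon_0=\varepsilon/(C\Gamma^2)$ and $\Lambda=\log(m/\beta)$, where $C$ is a large constant depending only on $w$. Suppose*
$$m\ge\Lambda^6N^3k^4/\varepsilon_0^2,\qquad\gamma_+\le1/(m\Lambda).$$
*Let event $\tau$ use weights $W_\tau$ that depend arbitrarily on the pool and on the past, subject to*
$$\|W_\tau\|\le w,\qquad\|W_{\tau+1}-W_\tau\|\le\gamma_-/\sqrt m .$$
*Then for each $n\ge5\log m/\gamma_-$ the following holds with probability at least $1-\beta$. After event $n$, (7) is true with $W=W_n$, simultaneously for all $s\in[-1,1]^N$ such that $\sum_r\|(\lambda W_n^TD)^r\|\le\Gamma$.*

For layered networks, $\Gamma=\sum_{r\le L}(|\lambda|w)^r$ covers every $s$. Neither the size nor the accuracy depends on $n$, and nothing is assumed about the data. The forward weights need only be bounded and change slowly.

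### 3.5 A second local term makes the gradient exact

Rule (5) leaves a finite-size error, which the circuit can remove by itself. In this subsection $\nu=0$. Define the **pathway alignment error** of neuron $b$ as the symmetric matrix
$$P_b=\sum_jB_{bj}v_jv_j^T-\operatorname{diag}(Wu_b).\tag{11}$$
If every $P_b$ vanishes, then $\hat\delta_L=\delta$ for all $s$ and $e$ (Section A.6).

Let each spontaneous event now occur at a fresh random slope vector $s\in[-1,1]^N$, independent of $\xi$, drawn from a fixed law with $\Sigma=\mathbb Ess^T\succ0$. The upstream response is $DW\xi$. The gated pool fires $\bar a=GV\xi$ and then $\bar a'=GVDW\xi$. In event $\tau$, each existing contact follows
$$\Delta B_{bj}=\theta_{bj}\,\tau^{-2/3}\big[(u_b\cdot\xi)\,\bar a'_j-(B\bar a)_b\,\bar a_j\big].\tag{12}$$
The new term is heterosynaptic depression by the total input that $b$ receives from the pool.

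**Theorem 4.** *Let $J_0$ have a density and let $m>N(N+1)/2$. Fix any wiring diagram for $B$, any positive gains on its contacts, and any initial weights.*

*(a) Suppose every neuron receives at least $N(N+1)/2$ contacts from the pool. Let $W_\tau$ depend arbitrarily on the pool and on the past, with $\|W_\tau\|\le w$ and $\|W_{\tau+1}-W_\tau\|\le w/\tau$. Then under (12), almost surely, $P_b\to0$ for every $b$, and*
$$\sup_{s\in[-1,1]^N,\ |e|\le1}|\hat\delta_L-\delta|\to0 .$$

*(b) Fix $W$, and suppose neuron $b$ receives fewer contacts. Then almost surely either $Wu_b=0$ or no choice of weights gives $P_b=0$.*

**Remark 3.** Since $\sum1/\tau$ diverges, the forward weights need not settle. Skewness plays no role here. Its place is taken by a quadratic number of contacts and by the balance of the two terms within each synapse. Part (b) concerns alignment for all signals, and a restricted set of inputs may need fewer contacts.

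## 4 Discussion

The ambition of [1, 12] was to show that gradient learning is a generic outcome of local plasticity. Theorems 1 and 3 establish this for a whole class of random circuits, subject to the single sign condition $\lambda>0$. Theorem 2 shows that their disorder costs only logarithmic factors for a given network state.

**Why feedback should be wider.** The simulations in [1] favor a feedback stream several times larger than the forward one. Our circuit differs from theirs, but it gives a reason for such an excess. By (10), the size ratio must grow in proportion to the fan-in. One-to-one pairing is the economical extreme, and fully dense mixing requires quadratically many neurons.

**What is still assumed.** The model distinguishes the pool from the upstream network, and spontaneous events from trials. Gates are signed and linear, upstream neurons report their slopes, and plastic weights may change sign. Optimality refers to the number of neurons, and the pool has order $m^2$ synapses. We do not know whether a pool of the size in Theorem 1 has the permanence of Theorem 3.

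**Experimental predictions.** A circuit of the kind in Theorem 1 should show the following.

1. Cross-stream strengths are skewed, as local excitatory cortical connections are known to be [18].
2. Errors of individual forward neurons can be decoded from the feedback population, although no feedback cell is dedicated to one of them.
3. Across circuits of similar noise and precision, the ratio of feedback to forward neurons grows with the cross-stream fan-in.

## Materials and Methods

The results are theoretical and use no simulations. The Supporting Information contains the proofs and states the standard inequalities on which they rely.

# Supporting Information

## A Theory

Lemma 1 reduces the recurrent dynamics to four error terms. Lemma 2 controls the third moment, and Lemma 3 controls the disorder in the wiring. Theorems 1 and 3 follow from these lemmas. Theorems 2 and 4 are proved separately.

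### A.1 Setup

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $w$ and may change from line to line. We use five standard tools.

**(T1) Bernstein's inequality** [19–21]. A sum of independent centered variables, bounded by $a$ and of total variance $v$, has absolute value at most $C(\sqrt{vt}+at)$ with probability at least $1-2e^{-t}$. The same bound holds in two further settings:

- For symmetric $N\times N$ matrices $X_i$, in operator norm, with $v=\|\sum\mathbb EX_i^2\|$ and probability $1-2Ne^{-t}$.
- For scalar martingale differences whose conditional subexponential norms are bounded by constants $a_i$, with $v=\sum a_i^2$ and $a=\max a_i$.

The variable $(u\cdot\xi)(y\cdot\xi)-u\cdot y$ is centered, with subexponential norm at most $C|u||y|$.

**(T2) Nets** [20, §4.4]. The unit sphere of a $q$-dimensional space has a $\frac14$-net of at most $9^q$ points. Such nets determine the norm of a bilinear form within a factor of 2. Combining this with Hoeffding's inequality gives the following. If $Z$ has independent centered entries bounded by $a$, and $P,Y$ are fixed matrices of rank at most $q$, then
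$$\|PZY\|\le Ca\|P\|\|Y\|\sqrt{q+t}$$
with probability at least $1-2e^{-t}$.

**(T3) Moment inequality** [22, Thm. 2]. Let $f$ and $Y$ be functions of independent variables. Suppose $\sum_i(f-f^{(i)})^2\le Y^2$ whenever each $f^{(i)}$ is obtained by changing only variable $i$. Then $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|Y\|_{L^q}$ for $q\ge2$.

**(T4) Schur products** [23, §5.5]. The matrix with entries $A_{bj}(x_b\cdot y_j)$ has norm at most $\|A\|\max_b|x_b|\max_j|y_j|$.

**(T5) Robbins–Siegmund** [24]. Let $\mathcal E_\tau,c_\tau\ge0$ be adapted, with $\mathbb E_\tau\mathcal E_{\tau+1}\le(1+a_\tau)\mathcal E_\tau-c_\tau+b_\tau$ for summable constants $a_\tau,b_\tau\ge0$. Then almost surely $\mathcal E_\tau$ converges and $\sum c_\tau<\infty$.

Put $Q=V/\sqrt{mp}$, with rows $q_j^T$. Let $v_j^\circ$ be the independent rows of $J-\mathbb EJ$, and let $\bar v$ be their average. Then $v_j=v_j^\circ-\bar v$. Define $Q^\circ$ and $G^\circ$ by using $v_j^\circ$ in place of $v_j$. The entries of $v_j$ and $v_j^\circ$ lie in $[-1,1]$, those of $v_j^\circ$ have variance at most $p$, and $|\kappa|\le1$.

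### A.2 Three lemmas

For an $N\times N$ matrix $M$, define $R$ and $R'$ by
$$\bar W=QMQ^T+R,\qquad\sqrt{mp}\,\bar V=MQ^T+R' ,$$
and set
$$\omega=\|M-\bar\theta W^T\|+\|Q^TGQ-\kappa D\|+\sum_{r\ge1}\|Q^TG(RG)^rQ\|+\sum_{r\ge0}\|R'G(RG)^rQ\| .\tag{13}$$

**Lemma 1 (Reduction).** *Suppose $\|W\|\le w$ and $\sum_r\|(\lambda W^TD)^r\|\le\Gamma$. There is $C_0=C_0(w)$ such that, if $C_0\Gamma\omega\le1$, the left side of (7) is at most $C_0\Gamma^2\omega|e|$.*

*Proof.* Let $x_t=\bar h_t/\sqrt{mp}$, $y_0=e$ and $y_{t+1}=MQ^TGx_t+e$. Then (3) becomes
$$x_{t+1}=Qy_{t+1}+RGx_t,\qquad\hat\delta_{t+1}=y_{t+1}+R'Gx_t .$$
Hence $x_t=\sum_{r=0}^t(RG)^rQy_{t-r}$. Put $A=\lambda W^TD$ and $Y_t=\max_{r\le t}|y_r|$. Substituting the formula for $x_t$ gives
$$|y_{t+1}-e-Ay_t|\le C\omega Y_t,\qquad|\hat\delta_{t+1}-y_{t+1}|\le\omega Y_t .$$
The sums $d_t=\sum_{r\le t}A^re$ satisfy $d_{t+1}=e+Ad_t$, so $|y_t-d_t|\le C\Gamma\omega Y_t$. Therefore $Y_t\le\Gamma|e|+C\Gamma\omega Y_t$. For large $C_0$ this gives $Y_t\le2\Gamma|e|$, and the claim follows. ∎

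**Lemma 2 (Third moment).** *Let $(v_j^\circ,g_j)$, $j\le m$, be i.i.d. pairs, where $m\ge N$ and $\mathbb Eg_j^2\le g^2$. Call $j$ regular if $|v_j^\circ|^2\le K$ and $|g_j|\le g$, and suppose this fails with probability at most $3m^{-10}$. Let $t\le mp/K$. With probability at least $1-2Ne^{-t}$, either some $j$ is irregular or*
$$\Big\|Q^{\circ T}\operatorname{diag}(g_j)Q^\circ-\tfrac1p\mathbb E\big[g_1v_1^\circ v_1^{\circ T}\big]\Big\|\lesssim g\sqrt{\frac{Kt}{mp}}+\frac g{m^3}.$$

*Proof.* Let $X_j=g_jv_j^\circ v_j^{\circ T}/(mp)$ if $j$ is regular, and $X_j=0$ otherwise. Then $\|X_j\|\le gK/(mp)$ and $\|\sum\mathbb EX_j^2\|\le g^2K/(mp)$. Apply (T1) to $X_j-\mathbb EX_j$. By Cauchy–Schwarz, the truncation changes the mean by at most $(N/p)\,g\sqrt3\,m^{-5}$. Finally, $N/p\le N^2\le m^2$. ∎

The next lemma says that disorder rarely returns a signal to a fixed low-dimensional subspace. For fixed rank and fixed power, a qualitative form of this phenomenon appears in [25]. We need growing rank and all powers at once.

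**Lemma 3 (Disorder).** *Let $X$ be $m\times m$, with independent centered entries bounded by $\zeta/\sqrt m$. Let $P,Y$ be fixed matrices of rank at most $q$, where $2\le q\le m$. With probability at least $1-3e^{-q}$, we have $\|X\|\le C\zeta$ and*
$$\|PX^rY\|\le(C\zeta)^r\sqrt{q/m}\,\|P\|\|Y\|\qquad\text{for all }r\ge1 .$$

*Proof.* By scaling take $\zeta=1$, and put $\varrho=\|X\|+2$. By (T2), $\|X\|\le C(1+\sqrt{t/m})$ with probability at least $1-2e^{-t}$. Thus $\|X\|\le C$ with probability at least $1-2e^{-m}$, and $\mathbb E\varrho^l\le C^l$ for $0\le l\le m$. The norm bound settles all $r>m/q$, because then $2^{-r}\le\sqrt{q/m}$.

Now let $r\le m/q$. Fix unit vectors $x,y$ and put $f=x^TX^ry$.

*Fluctuation.* Change entry $(i,j)$, so that $X'=X+H$ with $H=h\mathbf 1_i\mathbf 1_j^T$ and $|h|\le2/\sqrt m$. Sorting terms by the first and last occurrence of $H$ gives
$$X'^r-X^r=\sum_{a+c=r-1}X^aHX^c+\sum_{a+c\le r-2}X^aHX'^{\,r-2-a-c}HX^c .$$
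Since $HX'^lH=h(X'^l)_{ji}H$ and $|h(X'^l)_{ji}|\le\varrho^{l+1}$,
$$|x^T(X'^r-X^r)y|\le\frac2{\sqrt m}\sum_{a+c\le r-1}\varrho^{r-1-a-c}\,|(x^TX^a)_i|\,|(X^cy)_j| .\tag{14}$$
The $\ell_2$ norm of the right side over $(i,j)$ is at most $2r^2\varrho^{r-1}/\sqrt m$. As $rq\le m$, (T3) gives $\|f-\mathbb Ef\|_{L^q}\le C^r\sqrt{q/m}$.

*Mean.* We have $\mathbb Ef=\sum_{i,j}x_i\,\mathbb E[X_{ij}(X^{r-1}y)_j]$, which vanishes for $r=1$. For $r\ge2$, let $X'$ be $X$ with entry $(i,j)$ set to zero. By independence, we may replace $X^{r-1}$ by $X^{r-1}-X'^{\,r-1}$ in term $(i,j)$. Apply (14) with $\mathbf 1_j$ in place of $x$ and $r-1$ in place of $r$:
$$|\mathbb Ef|\le\frac2m\,\mathbb E\sum_{a+c\le r-2}\varrho^{r-2-a-c}\sum_{i,j}|x_i|\,|(X^a)_{ji}|\,|(X^cy)_j| .$$
The inner sum is at most $\|X^a\|_F|X^cy|\le\sqrt m\,\varrho^{a+c}$. So $|\mathbb Ef|\le C^r/\sqrt m$.

*Union bound.* We now have $\|f\|_{L^q}\le C^r\sqrt{q/m}$. By Markov's inequality, $|f|\le(e^6C)^r\sqrt{q/m}$ except with probability $e^{-6rq}$. Let $x$ and $y$ range over nets of the row space of $P$ and the column space of $Y$. The total failure probability is at most $9^{2q}\sum_{r\ge1}e^{-6rq}\le e^{-q}$. ∎

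### A.3 Proof of Theorem 1

By Lemma 1, it suffices to prove $\omega\lesssim\varepsilon_0$ when $\varepsilon_0$ is below a small constant. We then take the constant in the theorem large. The size hypothesis says that
$$\Lambda^3\sqrt{Nk/m}\le\varepsilon_0 .$$
In particular, $m$ is large and $\Lambda\ge1$. Call an event *likely* if it fails with probability at most $e^{-10\Lambda}$. We intersect $O(m^2n)$ likely events, so the total failure probability is below $\beta$.

**I1 (sizes).** For fixed $c\in\mathbb R^N$, (T1) makes the bound $|v_j^\circ\cdot c|\lesssim\Lambda(\sqrt p\,|c|+\|c\|_\infty)$ likely. Apply it with $c=s$ and with each column of $W$. Then condition on $v_j^\circ$ and apply it to $v_b^\circ$ with $c=W^Tv_j^\circ$. It is also likely that $\|v_j^\circ\|_1\lesssim k\Lambda$ and $|z_j|\lesssim\Lambda$. This proves the following bounds for $v_j^\circ$ and $G^\circ$:
$$\begin{gathered}|v_j|^2\le\|v_j\|_1\lesssim k\Lambda,\qquad\|G\|\lesssim\sqrt k\,\Lambda,\\ \|W^Tv_j\|_\infty\lesssim\sqrt p\,\Lambda,\qquad|v_b^TW^Tv_j|\lesssim\sqrt{pk}\,\Lambda^2\quad(b\ne j).\end{gathered}\tag{15}$$
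They pass to $v_j$ and $G$ because $\bar v$ is an average of rows. In the last bound the averages include diagonal terms. These have size $O(k\sqrt p\,\Lambda^2)$ and total weight $O(1/m)$, so they are absorbed.

**I2 (centering and third moment).** Apply Lemma 2 with $g_j=1$, $K=Ck\Lambda$ and $t=C\Lambda$. It is then likely that $\|Q\|\le\|Q^\circ\|\lesssim1$. Since $mp\ge\Lambda$, (T1) makes $\|\bar v\|_\infty\lesssim\sqrt{p\Lambda/m}$ likely. Hence, for every $s$,
$$\|Q-Q^\circ\|=|\bar v|/\sqrt p\lesssim\sqrt{N\Lambda/m},\qquad\|G-G^\circ\|\le\|\bar v\|_1\lesssim\sqrt{Nk\Lambda/m}.\tag{16}$$
Apply Lemma 2 again, with $g_j=G^\circ_{jj}$ and $g=C\sqrt k\Lambda$. The mean is $\kappa D$ by (6). Together with (16), this gives
$$\|Q^TGQ-\kappa D\|\lesssim\Lambda^2\sqrt{Nk/m}\le\varepsilon_0 .$$

**I3 (what the rule writes).** Number the events backward, so that $\xi_1$ is the latest, and put $\alpha_t(\gamma)=\gamma(1-\gamma)^{t-1}$. Solving (5) gives
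$$B_{bj}=(1-\gamma_{bj})^nB_{bj}(0)+\frac{\theta_{bj}f_{bj}(\gamma_{bj})}{mp},\qquad f_{bj}(\gamma)=\sum_{t=1}^n\alpha_t(\gamma)\,u_b^T\xi_t\xi_t^TW^Tv_j .$$
The first term has absolute value at most $m^{-5}$. Averaging $\theta f_{bj}(\gamma)$ over $(\theta,\gamma)$ gives $u_b^TMv_j$, where
$$M=\sum_tc_t\,\xi_t\xi_t^TW^T,\qquad c_t=\mathbb E[\theta\,\alpha_t(\gamma)].$$
Here $|c_t|\le w\gamma_+$, $\sum|c_t|\le w$ and $|\sum c_t-\bar\theta|\le wm^{-5}$. Also $\mathbb E(\xi\xi^T-I)^2=(N-1)I$. By (T1), it is likely that
$$\|M-\bar\theta W^T\|\lesssim\sqrt{N\gamma_+\Lambda}+N\gamma_+\Lambda+m^{-5}\lesssim\varepsilon_0 .$$

We also need to bound $f_{bj}$ uniformly in $\gamma$. Let $S_r=\sum_{t\le r}u_b^T(\xi_t\xi_t^T-I)W^Tv_j$. For each $b$, $j$ and $r\le n$, it is likely that $|S_r|\lesssim|u_b||v_j|\Lambda\sqrt r$. Set $\alpha_{n+1}=0$. The $\alpha_r$ decrease, so Cauchy–Schwarz gives
$$\sum_r(\alpha_r-\alpha_{r+1})\sqrt r\le\Big(\alpha_1\sum_r\alpha_r\Big)^{1/2}\le\sqrt\gamma .$$
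Summation by parts and (15) now show, for all $\gamma\in[\gamma_-,\gamma_+]$, that
$$|f_{bj}(\gamma)|\le|u_b^TW^Tv_j|+C|u_b|\sqrt p\,\Lambda\lesssim\begin{cases}\sqrt p\,\Lambda,&b\text{ upstream},\\ \sqrt{pk}\,\Lambda^2,&b\ne j\text{ in the pool}.\end{cases}$$

All events so far depend only on $J$, $z$ and the $\xi_t$. Condition on these variables. Then $R=Z+E$ and $R'=Z'+E'$, where the entries of $Z$ and $Z'$ are jointly independent and centered, and
$$|Z_{bj}|\lesssim\Lambda^2\sqrt N/m,\qquad|Z'_{ij}|\lesssim\Lambda/\sqrt m .$$
The matrices $E$ and $E'$ contain the remains of the initial weights. The matrix $E$ also cancels the diagonal of $QMQ^T$. Since $|q_j|^2\lesssim N\Lambda/m$,
$$\|E\|\lesssim N\Lambda/m,\qquad\|E'\|\le m^{-3}.$$

**I4 (disorder).** The matrix $X=ZG$ satisfies the hypothesis of Lemma 3 with $\zeta\lesssim\Lambda^3\sqrt{Nk/m}\le\varepsilon_0$. Take $q=N+12\Lambda$, $P=Q^TG$ and $Y=Q$. It is likely that $\|X\|\le\frac14$ and
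$$\sum_{r\ge1}\|Q^TGX^rQ\|\lesssim\sqrt k\,\Lambda\sqrt{q/m}\lesssim\varepsilon_0 .$$
Next condition on $Z$ as well. Apply (T2) to $Z'$, with $Y=GX^rQ$ and $t=12\Lambda+r$, for every $r\ge0$. It is likely that
$$\sum_{r\ge0}\|Z'GX^rQ\|\lesssim\sum_{r\ge0}4^{-r}\sqrt k\,\Lambda^2\sqrt{\frac{N+\Lambda+r}m}\lesssim\varepsilon_0 .$$
By (T2) it is also likely that $\|Z'\|\lesssim\Lambda$.

**I5 (remainders).** We have $RG=X+EG$, and both $X$ and $RG$ have norm at most $\frac12$. Hence $\sum_r\|(RG)^r-X^r\|\le4\|E\|\|G\|$. Replacing $X$ by $RG$ therefore changes the two sums in I4 by at most
$$C\Lambda\|G\|^2\|E\|\lesssim\Lambda^4Nk/m\le\varepsilon_0 .$$
Replacing $Z'$ by $R'$ adds at most $Cm^{-3}\|G\|\lesssim\varepsilon_0$. All four terms of (13) are thus $O(\varepsilon_0)$, which proves (7).

In a layered network with $t\ge L$, block $\ell+1$ of $\sum_{r\le t}(\lambda W^TD)^re$ equals $\lambda^{L-\ell-1}\delta^{\ell+1}$. Substitution in (4) gives (8). ∎

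### A.4 Proof of Theorem 2

The argument combines the integration by parts behind the van Trees inequality [26] with the fact that one gate can change the output matrix in only a few directions.

Write $\partial_j=\partial/\partial g_j$, $\bar\Phi=\mathbb E_z\Phi$ and $A_j=\mathbb E_z\partial_j\Phi$. The mean-square error splits as $\mathcal B^2+\mathcal V^2$, where
$$\mathcal B^2=\mathbb E\|\bar\Phi-\operatorname{diag}(s)\|_F^2,\qquad\mathcal V^2=\mathbb E\|\Phi-\bar\Phi\|_F^2 .$$

**Step 1 (sensitivity costs variance).** Let $\|\cdot\|_*$ be the nuclear norm. We claim that
$$\sum_j\nu_j^2\,\mathbb E_s\|A_j\|_*^2\le T^2\mathcal V^2 .\tag{17}$$
Differentiation gives
$$\partial_j\Phi=\sum_{a+c\le T-1}U_1(GU_2)^a\mathbf 1_j\mathbf 1_j^T(U_2G)^cU_3 .$$
Grouping by $a$ shows that this matrix has rank at most $T$. Hence $\|A_j\|_*^2\le T\,\mathbb E_z\|\partial_j\Phi\|_F^2$. Since $\Phi$ has degree at most $T$ in $z$, its Hermite expansion gives
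$$\sum_j\nu_j^2\,\mathbb E_z\|\partial_j\Phi\|_F^2\le T\,\mathbb E_z\|\Phi-\bar\Phi\|_F^2 .$$
This proves (17).

In the acyclic case, $\partial_j\Phi=U_1(I-GU_2)^{-1}\mathbf 1_j\mathbf 1_j^T(I-U_2G)^{-1}U_3$ has rank at most one. No path visits a neuron twice, so $\Phi$ is affine in each gate. Therefore $A_j$ is the value of $\partial_j\Phi$ at $z=0$, and $\|A_j\|_*=\|A_j\|_F$. Since $\mathbb E_z[z_j\Phi]=\nu_jA_j$, Bessel's inequality gives (17) with $T$ replaced by $1$.

**Step 2 (accuracy requires sensitivity).** Let $\mathcal I=\sum_i\mathbb E[(s_i-\frac12)\bar\Phi_{ii}]$. By Cauchy–Schwarz,
$$\mathcal I\ge d/12-\sqrt{d/12}\,\mathcal B .$$
On the other hand, integrate by parts in each $s_i$. Then use $\sum_i|A_{ii}|\le\|A\|_*$, Cauchy–Schwarz and (17):
$$\mathcal I=\mathbb E\sum_{i,j}\frac{s_i(1-s_i)}2\,v_{ji}(A_j)_{ii}\le\frac18\sum_j\|v_j\|_\infty\mathbb E\|A_j\|_*\le\frac{T\sqrt\chi}8\,\mathcal V .$$
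Combining the two bounds and applying Cauchy–Schwarz once more gives
$$\Big(\frac d{12}\Big)^2\le\Big(\frac d{12}+\frac{T^2\chi}{64}\Big)(\mathcal B^2+\mathcal V^2),$$
which is (9). ∎

### A.5 Proof of Theorem 3

Fix $n$ and write $W=W_n$. We use Lemma 1 with $M=\bar\theta W^T$, and intersect $O(m^2)$ likely events. Put
$$\zeta=kN\Lambda^2/\sqrt m,\qquad\tilde\theta_{bj}=\theta_{bj}-\bar\theta,\qquad\theta_{jj}=0 .$$

**Step 1 (bounds for all states).** The bounds on $\|v_j\|_1$, $|z_j|$ and $\|Q\|$ in I1–I2, and the bounds (16), involve neither $W$ nor a particular $s$. They give $\|G\|\lesssim k\Lambda$ for all $s$, and $|q_j|^2\lesssim N\Lambda/m$.

At each of the $2^N$ vertices $s$ of the cube, apply Lemma 2 with $g=Ck\Lambda$, $K=Ck\Lambda$ and $t=CN\Lambda$. Do this for $g_j=G^\circ_{jj}$, and for $g_j=\tilde\theta_{ij}G^\circ_{jj}$ with each upstream $i$. In the latter case the mean is zero. On the events just listed, every $j$ is regular for every $s$. By a union bound and (16), it is likely that
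$$\|Q^TGQ-\kappa D\|\lesssim\zeta,\qquad\|Q^T\operatorname{diag}(\tilde\theta_{i\cdot})GQ\|\lesssim\zeta\tag{18}$$
at all vertices and for all $i$. Convexity in $s$ extends (18) to the whole cube.

Define
$$Z_{bj}=\tilde\theta_{bj}\,q_b^TW^Tq_j,\qquad Z'_{ij}=\tilde\theta_{ij}(W^Tq_j)_i .$$
By (T2), it is likely that the pool block of $\tilde\theta$ has norm $O(\sqrt m)$. Then (T4) gives $\|Z\|\lesssim N\Lambda/\sqrt m$. Also $\|Z'\|\le2w\|W^TQ^T\|_F\lesssim\sqrt N$.

Row $i$ of $Z'GQ$ is $(W\mathbf 1_i)^TQ^T\operatorname{diag}(\tilde\theta_{i\cdot})GQ$. So (18) gives $\|Z'GQ\|\lesssim\sqrt N\zeta$. These bounds hold for every $W$ of norm at most $w$, however it was produced.

**Step 2 (tracking).** Condition on the pool, fix a contact $(b,j)$, and let $\alpha_\tau=\gamma_{bj}(1-\gamma_{bj})^{n-\tau}$. Up to an error of $m^{-5}$,
$$B_{bj}=\frac{\theta_{bj}}{mp}\sum_{\tau\le n}\alpha_\tau\,u_b^T\xi_\tau\xi_\tau^TW_\tau^Tv_j .$$
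We compare the sum with $u_b^TW^Tv_j$ in three steps.

- Replacing $\xi_\tau\xi_\tau^T$ by $I$ changes it by a sum of martingale differences. Since $\alpha_\tau\le\gamma_+$ and $\sum\alpha_\tau^2\le\gamma_+$, (T1) makes it likely that the change is $O(|u_b||v_j|/\sqrt m)$.
- Replacing $W_\tau$ by $W$ then changes it by at most $|u_b||v_j|/\sqrt m$, because $\sum\alpha_\tau(n-\tau)\le1/\gamma_-$.
- Finally, $|\sum\alpha_\tau-1|\le m^{-5}$.

Taking Frobenius norms, we obtain $\|R-Z\|+\|R'-Z'\|\lesssim N\Lambda/\sqrt m$.

**Step 3 (conclusion).** We now have
$$\|RG\|\lesssim\zeta,\qquad\|R'\|\lesssim\sqrt N,\qquad\|R'GQ\|\lesssim\sqrt N\zeta .$$
Bounding the terms with $r\ge1$ in (13) by geometric series gives
$$\omega\lesssim\sqrt N\,k\Lambda\,\zeta=\Lambda^3k^2N^{3/2}/\sqrt m\le\varepsilon_0$$
for all $s$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 4

**Step 1 (the threshold).** The space $\mathcal S$ of symmetric $N\times N$ matrices has dimension $N_2=N(N+1)/2\le m-1$. Any $m-1$ rows of $V$ have a joint density, because they are a surjective linear image of $J$. A proper subspace of $\mathcal S$ contains $vv^T$ only when $v$ lies in the zero set of a nonzero quadratic form, which is a null set.

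Add the matrices $v_jv_j^T$ one at a time and apply Fubini's theorem. It follows that any $N_2$ of them almost surely span $\mathcal S$.

Now start instead from $\operatorname{diag}(Wu_b)\ne0$, and add the at most $N_2-1$ matrices belonging to the neurons $j\ne b$ that contact $b$. The same argument shows that the resulting family is almost surely linearly independent. Thus $P_b\ne0$ for all weights, which proves (b).

**Step 2 (convergence).** Condition on $V$ and fix $b$. Constants may now depend on the whole circuit and on $\Sigma$. By Step 1, the map
$$\mathcal K(S)=\sum_{j\text{ contacting }b}\theta_{bj}(v_j^TSv_j)\,v_jv_j^T$$
is self-adjoint and positive definite on $\mathcal S$.

Let $\alpha_\tau=\tau^{-2/3}$, and let $P_\tau$ be the value of $P_b$ just before event $\tau$. Rule (12) reads $\Delta B_{bj}=\alpha_\tau\theta_{bj}\,v_j^TY_\tau v_j$, where $Y_\tau$ is the symmetric part of
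$$\big[(u_b\cdot\xi)DW_\tau\xi-(B\bar a)_b\,\xi\big]s^T .$$
Consequently
$$P_{\tau+1}=P_\tau+\alpha_\tau\mathcal K(Y_\tau)-\operatorname{diag}\big((W_{\tau+1}-W_\tau)u_b\big).$$
By (11), $(B\bar a)_b=\xi\cdot(P_\tau s+DW_\tau u_b)$. So the conditional mean of $Y_\tau$ is the symmetric part of $-P_\tau\Sigma$, and $\|Y_\tau\|_F\le C(1+\|P_\tau\|_F)$.

Put $\mathcal E_\tau=\langle P_\tau,\mathcal K^{-1}P_\tau\rangle_F$. Since $\Sigma\succ0$, there is $c>0$ with $\operatorname{tr}(P_\tau\Sigma P_\tau)\ge c\,\mathcal E_\tau$. Expanding the square gives
$$\begin{aligned}\mathbb E_\tau\mathcal E_{\tau+1}&\le(1+C\alpha_\tau^2)\mathcal E_\tau-2c\alpha_\tau\mathcal E_\tau+C\sqrt{\mathcal E_\tau}/\tau+C\alpha_\tau^2\\&\le(1+C\tau^{-4/3})\mathcal E_\tau-c\alpha_\tau\mathcal E_\tau+C\tau^{-4/3}.\end{aligned}$$
By (T5), $\mathcal E_\tau$ converges and $\sum\alpha_\tau\mathcal E_\tau<\infty$. Since $\sum\alpha_\tau=\infty$, the limit is zero. Hence $P_b\to0$ almost surely.

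The weights also stay bounded. Indeed, $B_{bj}-B_{bj}(0)=\theta_{bj}v_j^TSv_j$ with $S=\sum\alpha_\tau Y_\tau$. Equation (11) shows that $\mathcal K(S)$ is bounded, and therefore so is $S$.

**Step 3 (from alignment to the gradient).** Let $U$ have rows $u_b^T$, and put $E=BGV-UW^TD$. Row $b$ of $E$ is $(P_bs)^T$, so $E\to0$ uniformly in $s\in[-1,1]^N$. With $d_t=\sum_{r\le t}(W^TD)^re$, equation (3) gives
$$\begin{pmatrix}\hat\delta_{t+1}-d_{t+1}\\ \bar h_{t+1}-Vd_{t+1}\end{pmatrix}=BG(\bar h_t-Vd_t)+Ed_t,\qquad\bar h_0=Vd_0 .$$
The matrices $B$, $G$ and $W$ are bounded, so induction over $t\le L$ yields $|\hat\delta_L-\delta|\le C'\|E\||e|$, with $C'$ almost surely finite and independent of $\tau$. This proves (a). ∎
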